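# Lower bounds for parameter-free preconditioning of nearly-incompressible linear elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Hu, Li and Zikatanov preconditioned linear elasticity, uniformly in the Lamé parameter $\lambda\in[0,\infty)$, by a combination of two parameter-free operators. Under periodic boundary conditions their combination is the exact inverse. We study the best uniform condition number $\kappa_n$ that $n$ arbitrary parameter-free operators can achieve for a clamped body. For every smooth bounded domain in $\mathbb R^3$ and $n\ge2$, we prove that $(c/n)^n\le\kappa_n-1\le(C/\sqrt n)^n$, with positive constants depending on the domain. Both orders occur, the first on the ball and the second on almost every prolate spheroid. For smooth convex bodies in $\mathbb R^3$ with positive Gaussian curvature, we prove the sharp bound $\liminf n(\kappa_n-1)^{1/n}\ge e/24$, with equality only for balls.

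## 1. Introduction

This work concerns the limits of a recent approach to preconditioning linear elasticity. After scaling by the shear modulus, the displacement $\mathbf u$ of an isotropic body under a load $\mathbf f$ satisfies
$$A_\lambda\mathbf u:=-\operatorname{div}\big(\varepsilon(\mathbf u)+\lambda(\operatorname{div}\mathbf u)I\big)=\mathbf f,\qquad \lambda=\frac{\nu}{1-2\nu}.$$
Here $\varepsilon(\mathbf u)$ is the symmetric gradient and $\nu\in[0,\frac12)$ is the Poisson ratio. Let $A=A_0$, and let $P$ be the energy projection onto divergence-free fields. Adler, Hu, Li and Zikatanov [1] proved that
$$\frac{\lambda}{1+\lambda}PA^{-1}+\frac1{1+\lambda}A^{-1}\tag{1.1}$$
is spectrally equivalent to $A_\lambda^{-1}$, uniformly in $\lambda$. They also observed that (1.1) equals $A_\lambda^{-1}$ in the periodic case. We ask how much of this exactness can be recovered for a clamped body, if one may use more operators and choose them freely.

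Upper bounds of this type are familiar from model reduction. Reduced bases converge exponentially for one-parameter coercive problems [2], and combinations of fixed inverses are used as preconditioners in [3]. For the scalar kernel $1/(x-y)$, Moussa [4] identified the best relative error of rank $n$ with a Zolotarev number.

For elasticity, the variable $x$ ranges over the Cosserat spectrum [5, 6]. Its minimum is the squared inf-sup constant, which was recently shown to be largest exactly for balls [7, 8]. On smooth domains, Kozhevnikov and Skubachevskaya obtained the leading eigenvalue asymptotics from a boundary pseudodifferential operator [9, 10]. Up to a constant, its principal symbol is that of the Neumann–Poincaré operator. The Weyl law for the latter involves the Willmore energy [11], and its Hamiltonian flow is used in [12] to refine the remainder. These asymptotics count eigenvalues with multiplicity, whereas our problem depends on the spacing of the *distinct* eigenvalues. Indeed, balls and spheroids have the same Weyl exponent, but we find different rates for them.

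Our main contribution is a sharp lower bound for the best uniform condition number $\kappa_n$ attainable with $n$ operators. For a smooth convex body in $\mathbb R^3$ whose boundary $\Gamma$ has principal curvatures $k_1,k_2>0$, we show that
$$\liminf_{n\to\infty}n(\kappa_n-1)^{1/n}\ \ge\ \frac e{24}\Big(1+\frac3{32\pi}\int_\Gamma(k_1-k_2)^2\,dS\Big)^{1/2},\tag{1.2}$$
and that the limit for a ball is $e/24$. For an arbitrary smooth bounded domain in $\mathbb R^3$, the left side is still positive. Thus no finite analogue of (1.1) is exact on such a domain, although three terms suffice on a disc. The proof turns long trajectories of the boundary flow into small spectral gaps, and then bounds the trajectory length from below by a volume. These steps build on ideas of Duistermaat and Guillemin [13] and of Weinstein [14].

Section 2 fixes notation. Section 3 gives an exact formula for $\kappa_n$ on Lipschitz domains. Section 4 proves the main theorem and transfers the lower bounds to discretizations. Section 5 treats discs, polyhedra and spheroids, and Section 6 concludes.

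## 2. Preliminaries and Notation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain with boundary $\Gamma$, and let $V=[H_0^1(\Omega)]^d$. "Smooth" means $C^\infty$. Define $A_\lambda,L:V\to V'$ by
$$\langle A_\lambda\mathbf u,\mathbf v\rangle=(\varepsilon(\mathbf u),\varepsilon(\mathbf v))+\lambda(\operatorname{div}\mathbf u,\operatorname{div}\mathbf v),\qquad\langle L\mathbf u,\mathbf v\rangle=(\nabla\mathbf u,\nabla\mathbf v).$$
Inequalities between operators refer to their quadratic forms. The positive constants $c,C$, and those hidden in $\eqsim$, may depend on $\Omega$ and on other fixed data.

**Definition 2.1.** The number $\kappa_n=\kappa_n(\Omega)$ is the infimum of all $\kappa$ with the following property. There are bounded linear operators $T_1,\dots,T_n:V'\to V$ such that, for every $\lambda\ge0$, some $M_\lambda\in\operatorname{span}\{T_1,\dots,T_n\}$ satisfies
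$$A_\lambda^{-1}\le M_\lambda\le\kappa A_\lambda^{-1}.\tag{2.1}$$

Nothing is assumed about the cost or structure of the $T_j$, or about the dependence of the coefficients on $\lambda$.

Let $\Delta$ be the Dirichlet Laplacian. The Cosserat operator $\mathcal C=\Delta^{-1}\nabla\operatorname{div}$ is self-adjoint on $V$ with the inner product given by $L$. Its spectrum is $\{0\}\cup\Sigma$, where $\Sigma$ is compact, $\min\Sigma=\beta^2>0$ is the squared inf-sup constant, and $\max\Sigma=1$. The operator $S=\operatorname{div}\Delta^{-1}\nabla$ on $L^2(\Omega)$ has the same spectrum; see [6].

Integration by parts gives $2A_\lambda=L(I+(1+2\lambda)\mathcal C)$. Hence $P$ is the spectral projection onto $\ker\mathcal C$, and
$$A_\lambda^{-1}=2|y|(\mathcal C-y)^{-1}L^{-1},\qquad y=-\frac1{1+2\lambda}\in[-1,0),\qquad PA^{-1}=2PL^{-1}.\tag{2.2}$$

We use two extremal quantities. The Zolotarev number is
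$$Z_n=\inf_r\frac{\max_\Sigma|r|}{\min_{[-1,0]}|r|},$$
where $r$ ranges over quotients of real polynomials of degree at most $n$. The Chebyshev number $\tau_n(X)$ of an infinite compact set $X\subset\mathbb R$ is the least maximum norm on $X$ of a monic polynomial of degree $n$. It satisfies
$$\tau_n(X)\le\max_{x_0,\dots,x_n\in X}\ \min_i\prod_{l\ne i}|x_i-x_l|\le(n+1)\tau_n(X).\tag{2.3}$$
For the first inequality, take Fekete points, that is, points maximizing the Vandermonde determinant. The second holds because the $n$th divided difference of a monic polynomial of degree $n$ equals $1$.

## 3. Zolotarev numbers and the Cosserat spectrum

We first show that one operator must be spent on the Stokes limit, and that the others solve a scalar approximation problem. The value of that scalar problem is due to Moussa [4, Theorem 1]. We include an argument for it because inequality (3.4) is needed later.

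**Theorem 3.1.** *On every bounded Lipschitz domain, $\kappa_1=\infty$ and*
$$\kappa_{n+1}=\frac{1+Z_n}{1-Z_n},\qquad n\ge1.$$
*The optimum is attained by $PA^{-1},A_{\lambda_1}^{-1},\dots,A_{\lambda_n}^{-1}$ for suitable fixed $\lambda_j$. In particular, $\kappa_{n+1}=1$ if and only if $\Sigma$ has at most $n$ points.*

*Proof.* We use the equioscillation theorem for Zolotarev's problem [4, Lemma 2]. If $\Sigma$ has more than $n$ points, then $0<Z_n<1$, and the infimum is attained by a function $r=p/q$ with $n$ simple zeros in $[\beta^2,1]$ and $n$ simple poles in $(-1,0)$. Moreover, there are $x_0<\dots<x_n$ in $\Sigma$ and $y_0>\dots>y_n$ in $[-1,0]$ with
$$r(x_i)/r(y_j)=(-1)^{i+j}Z_n.\tag{3.1}$$
If $\Sigma$ has at most $n$ points, then $Z_n=0$. In that case we take $p(x)=\prod_{\sigma\in\Sigma}(x-\sigma)$ and any $n$ distinct poles in $(-1,0)$.

For the upper bound, put
$$g_y(x)=\frac{1-r(x)/r(y)}{x-y}=\frac{q(x)p(y)-p(x)q(y)}{(x-y)\,q(x)p(y)}.\tag{3.2}$$
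This is a combination of the functions $1/(x-\tilde y_j)$, where the $\tilde y_j$ are the poles of $r$. Let $\lambda_j$ correspond to $\tilde y_j$ in (2.2). Then
$$2|y|\,g_y(\mathcal C)(I-P)L^{-1}+2PL^{-1}$$
lies in the span of the stated operators. By the spectral theorem, it lies between $(1-Z_n)A_\lambda^{-1}$ and $(1+Z_n)A_\lambda^{-1}$.

For the lower bound, suppose that (2.1) holds with $n+1$ operators, and set $\epsilon=(\kappa-1)/(\kappa+1)$. For each $x\in\{0\}\cup\Sigma$, choose unit vectors $\mathbf v_k\in V$ with $(\mathcal C-x)\mathbf v_k\to0$. After passing to a subsequence, all the limits $\lim_k\langle L\mathbf v_k,T_jL\mathbf v_k\rangle$ exist. As functions of $x$, they span a space $\mathcal F$ of dimension at most $n+1$. By (2.1) and (2.2), for each $y\in[-1,0)$ some $f_y\in\mathcal F$ satisfies
$$\Big|f_y(x)-\frac1{x-y}\Big|\le\frac\epsilon{x-y},\qquad x\in\{0\}\cup\Sigma.\tag{3.3}$$
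As $y\to0$, the function $f_y/f_y(0)$ tends uniformly to the indicator of $\{0\}$, which therefore belongs to $\mathcal F$. Hence the restrictions of $\mathcal F$ to $\Sigma$ form a space of dimension at most $n$. For $n=0$ this contradicts (3.3), so $\kappa_1=\infty$.

Now take any $x_0<\dots<x_n$ in $\Sigma$ and $y_0>\dots>y_n$ in $[-1,0)$, and let $G_{ij}=1/(x_i-y_j)$. The matrix $F_{ij}=f_{y_j}(x_i)$ has a null vector $v\ne0$. From $v=G^{-1}(G-F)v$ we get $|v|\le\epsilon|G^{-1}|G|v|$, with absolute values taken entrywise. Thus the spectral radius $\rho$ satisfies
$$\epsilon\,\rho(|G^{-1}|G)\ge1.\tag{3.4}$$
By continuity, this also holds when $y_0=0$. Cauchy's formula for the inverse is
$$(G^{-1})_{ji}=(-1)^{i+j}\frac{\prod_{l\ne j}(x_i-y_l)\prod_l(x_l-y_j)}{\prod_{l\ne i}|x_i-x_l|\prod_{l\ne j}|y_j-y_l|}.\tag{3.5}$$
In particular, $|G^{-1}|=DG^{-1}D$ with $D=\operatorname{diag}((-1)^i)$.

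Finally, choose the points in (3.1). The matrix $(g_{y_j}(x_i))$ then equals $G-Z_nDGD$. By (3.2), $p(y)g_y(x)$ is a polynomial in $y$ of degree less than $n$. So this matrix annihilates the vector $v_j=p(y_j)/\prod_{l\ne j}(y_j-y_l)$, whose entries alternate in sign. It follows that $|v|=Z_n|G^{-1}|G|v|$. Perron's theorem gives $\rho(|G^{-1}|G)=1/Z_n$, and (3.4) yields $\epsilon\ge Z_n$. ∎

**Remark 3.2.** By (2.2), the condition numbers produced by (1.1) have supremum $(1+\beta^2)/(2\beta^2)$. Theorem 3.1 with $n=1$ shows that $\kappa_2$ is the square root of this number. Also, $k$ steps of Richardson or Chebyshev iteration preconditioned by (1.1) give an operator in the span of $PA^{-1}$ and $(A^{-1}A_1)^jA^{-1}$, $0\le j<k$. Lower bounds for $\kappa_{k+1}$ therefore apply to these methods, however their coefficients depend on $\lambda$.

Next, we compare $Z_n$ with a Chebyshev number.

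**Lemma 3.3.** *Suppose that $\Sigma$ is infinite and accumulates only at $\frac12$. Let $0<\delta\le\frac14$, $\Sigma_\delta=\Sigma\cap[\frac12-\delta,\frac12+\delta]$ and $m=\#(\Sigma\setminus\Sigma_\delta)$. Then, for $n\ge1$,*
$$Z_n\ge\frac{c\,\tau_n(\Sigma_\delta)}{n^2\,3^n(1+2\delta)^{2n}},\qquad Z_{n+m}\le\frac{C\,\tau_n(\Sigma_\delta)}{3^n(1-2\delta)^{2n}}.$$

*Proof.* The map $w=1/(\frac12-y)$ takes $[-1,0]$ onto $J=[\frac23,2]$, and $\tau_n(J)=2\cdot3^{-n}$. For $|x-\frac12|\le\delta$ and $y\in[-1,0]$,
$$1-2\delta\le w(x-y)\le1+2\delta.\tag{3.6}$$
Choose Fekete points $x_i$ of $\Sigma_\delta$ and $w_j$ of $J$. Since $|y_j-y_l|=|w_j-w_l|/(w_jw_l)$, formulas (3.5), (3.6) and (2.3) give
$$|(G^{-1})_{ji}|\le\frac{(1+2\delta)^{2n+1}}{w_j\,\tau_n(\Sigma_\delta)\,\tau_n(J)}.$$
Also $G_{ij}\le4$. The first bound follows from (3.4), in which $\epsilon=Z_n$ is admissible.

For the second bound, let $p_0$ have simple zeros at the $m$ points of $\Sigma\setminus\Sigma_\delta$. Let $p$ be the monic polynomial attaining $\tau_n(\Sigma_\delta)$; its zeros lie within $\delta$ of $\frac12$. Put $q(x)=\prod_{j=1}^n(1-\tilde w_j(\frac12-x))$, where the $\tilde w_j$ are the Chebyshev nodes of $J$. On $\Sigma_\delta$ we have $|q|\ge(1-2\delta)^n$. On $[-1,0]$ we have $|q|\le2(3w)^{-n}$ and $|p|\ge(1-2\delta)^nw^{-n}$. Now take $r=p_0p/q$. ∎

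The last ingredient concerns sets that resemble the harmonic sequence. It is derived in Appendix A from Carlitz's orthogonality relation.

**Lemma 3.4.** *Let $X_*=\{0\}\cup\{1/(j+\frac12):j=0,1,\dots\}$.*

*(a) We have $\lim n\,\tau_n(X_*)^{1/n}=e/2$.*

*(b) Let $X\subset\mathbb R$ be compact and $g>0$. If $[\mu,\mu+g]$ contains the reciprocal of a point of $X$ for all large $\mu$, then $\liminf n\,\tau_n(X)^{1/n}\ge e/(2g)$.*

## 4. Spectral gaps and a sharp lower bound

Let $\Omega\subset\mathbb R^3$ be smooth. For a nonzero covector $\xi$ at $x\in\Gamma$, let $k(x,\xi)$ be the normal curvature in the tangent direction annihilated by $\xi$, taken positive on spheres. The cone $\{k>0\}$ is nonempty, as one sees at a point of $\Gamma$ farthest from the origin. On this cone, consider the Hamiltonian flow of
$$H(x,\xi)=|\xi|/k(x,\xi).$$
Let $T_\Gamma\in(0,\infty]$ be the supremum of the times $T$ for which some trajectory $\gamma:[0,T]\to\{k>0\}$ is injective. It is positive because $\xi\cdot\partial_\xi H=H\ne0$.

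**Theorem 4.1.** *Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain.*

*(a) We have*
$$\liminf_{n\to\infty}n(\kappa_n-1)^{1/n}\ge\frac e{24}\cdot\frac{T_\Gamma}{2\pi}>0,\qquad\limsup_{n\to\infty}\sqrt n\,(\kappa_n-1)^{1/n}<\infty.$$

*(b) If $\Omega$ is a ball, then $\lim n(\kappa_n-1)^{1/n}=e/24$.*

*(c) If $\Omega$ is convex and $\Gamma$ has positive Gaussian curvature, then (1.2) holds. In particular, its left side exceeds $e/24$ unless $\Omega$ is a ball.*

The proof uses three lemmas. All pseudodifferential operators below are classical.

### 4.1. Reduction to the boundary

The following reduction goes back to Lichtenstein, and the principal symbol of an operator of this kind was computed in [10]. We give a short derivation to fix the normalization.

**Lemma 4.2.** *There is a self-adjoint pseudodifferential operator $K$ of order $-1$ on $L^2(\Gamma)$, with principal symbol $k(x,\xi)/|\xi|$, such that*
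$$\{0\}\cup\Sigma=\{1\}\cup\{\tfrac12-\tfrac t4:t\in\operatorname{spec}K\}.$$

*Proof.* The space $L^2(\Omega)$ is the orthogonal sum of $\Delta H_0^2(\Omega)$ and the harmonic functions. On the first summand $S=I$, since $\nabla\psi\in V$ for $\psi\in H^2_0(\Omega)$.

Let $\mathcal E$ denote harmonic extension, $\Lambda$ the Dirichlet-to-Neumann map, and $\mathbf n$ the outer normal. For $p=\mathcal E\varphi$ with $\varphi$ smooth,
$$\mathbf u:=\Delta^{-1}\nabla p=\tfrac12\big(xp-\mathcal E(x\varphi)\big).\tag{4.1}$$
The function $\operatorname{div}\mathbf u$ is harmonic, and its trace is $\mathbf n\cdot\partial_{\mathbf n}\mathbf u$ because $\mathbf u=0$ on $\Gamma$. Hence
$$S\mathcal E=\mathcal E(\tfrac12-\tfrac14K_0),\qquad K_0=2\sum_{j=1}^3n_j(\Lambda x_j-x_j\Lambda).$$
The operator $\Lambda$ has principal symbol $|\xi|$. Expand the symbol of $K_0$ in local coordinates. The terms with one derivative of $x$ vanish, since $\mathbf n\cdot\partial_ax=0$. The leading term is therefore
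$$-\sum_{a,b}(\mathbf n\cdot\partial_a\partial_bx)\,\partial_{\xi_a}\partial_{\xi_b}|\xi|=k(x,\xi)/|\xi|.$$

The operator $\mathcal E^*\mathcal E$ is positive and elliptic of order $-1$ [15], and $\mathcal E(\mathcal E^*\mathcal E)^{-1/2}$ is unitary from $L^2(\Gamma)$ onto the harmonic functions in $L^2(\Omega)$. Thus $K=(\mathcal E^*\mathcal E)^{1/2}K_0(\mathcal E^*\mathcal E)^{-1/2}$ has the required properties. ∎

### 4.2. Trajectories and gaps

The next lemma does not require $K$ to be elliptic.

**Lemma 4.3.** *Let $g>2\pi/T_\Gamma$. For all large $\mu$, the interval $[\mu-\frac g2,\mu+\frac g2]$ contains the reciprocal of an eigenvalue of $K$.*

*Proof.* Choose an injective trajectory $\gamma:[0,T]\to\{k>0\}$ with $\pi/T<g/2$. By approximating $\sin(\pi s/T)$, choose $f\in C_c^\infty(0,T)$ with $\|f'\|<\frac g2\|f\|$ in the $L^2$ norm.

We first make $K$ elliptic. Add to it $R^*R$, where $R$ has order $-\frac12$, is smoothing in a conic neighborhood $\mathcal U$ of $\gamma$, and makes the principal symbol of the sum positive everywhere. The sum has finitely many nonpositive eigenvalues, with smooth eigenfunctions, so a finite-rank smoothing correction makes it positive. Its inverse $Q$ is positive, self-adjoint and elliptic of order $1$. In $\mathcal U$, the principal symbol of $Q$ is $H$, and $K-Q^{-1}$ is smoothing.

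On the compact unit energy surface of $Q$, the periods of closed trajectories are bounded below. The points of period at most $T$ therefore form a closed conic set, which does not contain $\gamma(0)$. Choose $B$ of order $0$, elliptic at $\gamma(0)$, with wave front set disjoint from this set. We take that wave front set so small that trajectories starting in it remain in $\mathcal U$ for $0\le s\le T$.

We use two standard facts [13], [16, §29.1]. First, $e^{-isQ}$ propagates wave front sets along the Hamiltonian flow. Second, if no point in the wave front set of $B$ has period at most $T$, then on a closed surface
$$\operatorname{tr}\big(B^*\chi(Q-\mu)B\big)=c_B\,\mu\int_{\mathbb R}\chi+O(1),\qquad\mu\to\infty.\tag{4.2}$$
Here $\chi$ is any Schwartz function with $\operatorname{supp}\hat\chi\subset(-T,T)$. The constant $c_B$ is independent of $\chi$, and it is positive because the principal symbol of $B$ is not identically zero.

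Set
$$U_\mu=\hat f(Q-\mu)B=\int_0^Tf(s)e^{is\mu}e^{-isQ}B\,ds,$$
and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. Applying (4.2) to $\chi(z)=z^{2j}|\hat f(z)|^2$ gives
$$\|(Q-\mu)^jU_\mu\|_2^2=2\pi c_B\,\mu\,\|f^{(j)}\|^2+O(1),\qquad j=0,1,2,3.$$
For $0\le s\le T$, the kernel of $(K-Q^{-1})e^{-isQ}B$ is smooth in all variables, including $s$. Integration by parts in $s$ gives $\|(K-Q^{-1})U_\mu\|_2=O(\mu^{-3})$. We combine these estimates with the identity
$$Q^{-1}-\mu^{-1}=-\mu^{-2}(Q-\mu)+\mu^{-3}(Q-\mu)^2-\mu^{-3}Q^{-1}(Q-\mu)^3.$$
Since $K$ is self-adjoint, we obtain
$$\operatorname{dist}(\mu^{-1},\operatorname{spec}K)\le\frac{\|(K-\mu^{-1})U_\mu\|_2}{\|U_\mu\|_2}\le\mu^{-2}\Big(\frac{\|f'\|}{\|f\|}+o(1)\Big).$$
For large $\mu$, some eigenvalue $t$ of the compact operator $K$ therefore satisfies $|1/t-\mu|<g/2$. ∎

### 4.3. Convex bodies

On a sphere, $H$ generates the geodesic flow with period $2\pi$. We show that every other positively curved convex surface has a longer injective trajectory.

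**Lemma 4.4.** *If $\Omega$ is convex with principal curvatures $k_1,k_2>0$, then*
$$\Big(\frac{T_\Gamma}{2\pi}\Big)^2\ge1+\frac3{32\pi}\int_\Gamma(k_1-k_2)^2\,dS.$$

*Proof.* The energy surface $Y=\{H=1\}$ is diffeomorphic to the unit cotangent bundle of $S^2$, hence to $\mathbb{RP}^3$. The form $\alpha=\xi\cdot dx$ is a contact form on $Y$, and its Reeb flow is the flow of $H$. In polar coordinates on the fibers, $Y$ is given by $|\xi|=k_1\sin^2\theta+k_2\cos^2\theta$. By the Gauss–Bonnet theorem,
$$\begin{aligned}\int_Y|\alpha\wedge d\alpha|&=\int_\Gamma\int_0^{2\pi}(k_1\sin^2\theta+k_2\cos^2\theta)^2\,d\theta\,dS\\&=2\pi\int_\Gamma\Big(k_1k_2+\tfrac38(k_1-k_2)^2\Big)dS=8\pi^2+\frac{3\pi}4\int_\Gamma(k_1-k_2)^2\,dS.\end{aligned}$$
It remains to show that this volume is at most $2T_\Gamma^2$. We may assume $T_\Gamma<\infty$, so that every orbit is closed, with least period at most $T_\Gamma$.

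By Wadsley's theorem [17], a Reeb flow on a closed connected manifold whose orbits are all closed has a common period. The flow thus defines a Seifert fibration of $Y$ over an oriented surface, whose regular fibers have least period $T_0\le T_\Gamma$. Let $(a_i,b_i)$, with integers $a_i\ge1$, be its Seifert invariants. By [18, Corollary 6.3], the volume equals $T_0^2\,|\sum_ib_i/a_i|$.

Since $H_1(Y;\mathbb Z)=\mathbb Z/2$ is finite, the base has genus zero. This group is then presented by generators $h,q_i$ and relations $a_iq_i+b_ih=0$, $\sum_iq_i=0$ [19]. Its order is the absolute value of the determinant of these relations, so
$$\Big(\prod_ia_i\Big)\Big|\sum_i\frac{b_i}{a_i}\Big|=2.$$
Hence the volume is at most $2T_0^2$. ∎

*Proof of Theorem 4.1.* By Lemmas 4.2 and 4.3, $\Sigma$ is infinite and accumulates only at $\frac12$. Lemma 3.3 therefore applies, with
$$\tau_n(\Sigma_\delta)=4^{-n}\tau_n(X_\delta),\qquad X_\delta=\operatorname{spec}K\cap[-4\delta,4\delta].$$
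Theorem 3.1 gives $\kappa_{n+1}-1\eqsim Z_n$. Polynomial factors and fixed shifts of $n$ do not affect the limits in question.

For $g>2\pi/T_\Gamma$, Lemmas 3.3, 3.4(b) and 4.3 give
$$\liminf nZ_n^{1/n}\ge\frac1{12(1+2\delta)^2}\cdot\frac e{2g}.$$
Letting $\delta\to0$ and $g\to2\pi/T_\Gamma$ proves the lower bound in (a).

For the upper bound, order the eigenvalues $t_j$ of $K$ by decreasing modulus. Since $K$ maps $L^2(\Gamma)$ into $H^1(\Gamma)$, we have $|t_j|\le Cj^{-1/2}$. The polynomial $\prod_{j\le n}(t-t_j)$ then shows that
$$\tau_n(X_\delta)\le\prod_{j\le n}2|t_j|\le(2C)^n(n!)^{-1/2}.$$
With Lemma 3.3, this completes (a).

For a ball, $\Sigma$ consists of $\frac12$, $1$ and the numbers $j/(2j+1)$, $j\ge1$ [5, 6]. Hence $X_\delta$ is $X_*$ with finitely many points removed. Lemma 3.4(a), and Lemma 3.4(b) with $g=1$, give $n\,\tau_n(X_\delta)^{1/n}\to e/2$. Part (b) follows from Lemma 3.3 as $\delta\to0$.

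Part (c) follows from (a) and Lemma 4.4, since a closed connected surface with $k_1\equiv k_2$ is a sphere. ∎

### 4.4. Discrete problems

The lower bounds cannot be avoided by adapting the operators to the mesh. Let $V_h\subset V$ be finite-dimensional, let $A_\lambda^h:V_h\to V_h'$ be symmetric positive definite, and define $\kappa_n^h$ as in Definition 2.1.

**Proposition 4.5.** *Let $\Omega$ be any bounded Lipschitz domain. Suppose that $\langle\mathbf f,(A^h_\lambda)^{-1}\mathbf f\rangle\to\langle\mathbf f,A_\lambda^{-1}\mathbf f\rangle$ as $h\to0$, for each fixed $\lambda\ge0$ and $\mathbf f\in V'$. Then $\liminf_{h\to0}\kappa_n^h\ge\kappa_n$ for every $n$.*

*Proof.* Suppose that $\kappa_n^h<\kappa$ along a sequence $h\to0$, and let $M^h_\lambda$ be corresponding preconditioners. Let $m(\lambda,\mathbf f)$ be the limit of $\langle\mathbf f,M_\lambda^h\mathbf f\rangle$ along a fixed free ultrafilter on this sequence. Then $m(\lambda,\cdot)$ is the quadratic form of a symmetric operator $M_\lambda$ satisfying (2.1). Every determinant $\det(m(\lambda_i,\mathbf f_j))$ of order $n+1$ vanishes, because it does so before the limit is taken. Hence the $M_\lambda$ span a space of dimension at most $n$, and $\kappa_n\le\kappa$. ∎

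## 5. Examples

### 5.1. Discs and polyhedra

For a disc, $\Sigma=\{\frac12,1\}$ [5, 7], so $\kappa_3=1$. The exactness of (1.1) is restored by one more operator, and the lower bound in Theorem 4.1(a) has no planar analogue.

On the polygons and polyhedra considered in [1], the decay is only geometric. A polygonal corner or a straight edge of opening $\omega\ne\pi$ puts the interval $J_\omega=[\frac{1-a}2,\frac{1+a}2]$, $a=|\sin\omega|/\omega$, into $\Sigma$ [6, Theorems 3.3 and 4.1]. The complement of $J_\omega\cup[-1,0]$ in the Riemann sphere is conformally equivalent to an annulus $\varrho<|z|<1$. Explicitly,
$$\varrho=\exp\Big(-\pi\frac{\mathsf K(\sqrt b)}{\mathsf K(\sqrt{1-b})}\Big),\qquad b=\frac{(1-a)(3+a)}{(1+a)(3-a)},$$
where $\mathsf K$ is the complete elliptic integral as a function of the modulus. The $n$th Zolotarev number of these two intervals is at least $\varrho^n$ [20]. Since also $Z_n\le Z_1^n$, Theorem 3.1 gives
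$$2\varrho^n\le\kappa_{n+1}-1\le CZ_1^n.$$
For a right angle, $\varrho=0.0667\ldots$. Thus $\kappa_{n+1}\ge1+2\cdot15^{-n}$ on the square and on the cube.

### 5.2. Spheroids

The upper bound in Theorem 4.1(a) is attained by domains arbitrarily close to a ball.

**Theorem 5.1.** *For almost every $\eta\in(0,1)$, the spheroid $\{x\in\mathbb R^3:|x|^2-\eta x_3^2<1\}$ satisfies $(\kappa_n-1)^{1/n}\eqsim n^{-1/2}$ for $n\ge2$, with constants depending on $\eta$.*

*Proof.* Only the lower bound remains to be proved.

*Step 1: eigenvalues.* We use the classical fact that $S$ preserves polynomials on an ellipsoid. Put $z=x_1+ix_2$, $\bar z=x_1-ix_2$ and $r^2=z\bar z+x_3^2$. With $\mathsf P_\ell$ the Legendre polynomials, the solid harmonics are
$$Y_\ell^m=z^mr^{\ell-m}\mathsf P_\ell^{(m)}(x_3/r).$$
Let $p=Y_\ell^m$ with $1\le m\le\ell$. The harmonic extension $\mathcal E(x_jp)$ is a polynomial of degree at most $\ell+1$, and it differs from $x_jp$ by a multiple of $r^2-\eta x_3^2-1$. Its part $h_j$ of degree $\ell+1$ therefore equals $x_jp$ on the complex cone $r^2=\eta x_3^2$.

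By axial symmetry, $h_1\pm ih_2$, $h_3$ and $\operatorname{div}\mathbf h$ are multiples of $Y_{\ell+1}^{m\pm1}$, $Y^m_{\ell+1}$ and $p$, respectively. Evaluate at a point of the cone with $r=1$ and $x_3=\zeta:=\eta^{-1/2}$, where none of these solid harmonics vanishes. This gives
$$\frac{\operatorname{div}\mathbf h}p=z\partial_z\log Y^{m+1}_{\ell+1}+\bar z\partial_{\bar z}\log Y^{m-1}_{\ell+1}+x_3\partial_3\log Y^m_{\ell+1}.$$
With $\phi=\mathsf P^{(m-1)}_{\ell+1}$ and its derivatives evaluated at $\zeta$, the three terms are
$$m+1+\frac{1-\zeta^2}2\Big(\ell-m-\frac{\zeta\phi'''}{\phi''}\Big),\qquad\frac{1-\zeta^2}2\Big(\ell-m+2-\frac{\zeta\phi'}\phi\Big),$$
$$(\ell-m+1)\zeta^2+(1-\zeta^2)\frac{\zeta\phi''}{\phi'}.$$
Their sum is $\ell+2+\frac12t_{\ell m}$, where
$$t_{\ell m}=\zeta(\zeta^2-1)\frac d{d\zeta}\log\frac{\phi\,\phi''}{(\phi')^2}.\tag{5.1}$$
By (4.1), $Sp=\frac12((\ell+3)p-\operatorname{div}\mathbf h)=(\frac12-\frac14t_{\ell m})p$ modulo harmonic polynomials of lower degree. These form an invariant subspace, so $t_{\ell m}$ is an eigenvalue of $K$.

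*Step 2: dependence on $\eta$.* The polynomial $\mathsf P_{\ell+1}^{(j)}$ has $D=\ell+1-j$ zeros, placed symmetrically in $(-1,1)$. From its first three nonzero coefficients, the sums of their second and fourth powers are
$$s_2=\frac{D(D-1)}{2\ell+1},\qquad s_4=\frac{s_2^2}2-\frac{D(D-1)(D-2)(D-3)}{2(2\ell+1)(2\ell-1)}.$$
We have $\zeta\frac d{d\zeta}\log\mathsf P^{(j)}_{\ell+1}=D+s_2\eta+s_4\eta^2+\cdots$. Taking the second difference in $j$ at $j=m$, we find from (5.1) that
$$t_{\ell m}=\frac2{2\ell+1}+\frac{4(\ell(\ell+1)-3m^2)}{(2\ell+1)^2(2\ell-1)}\,\eta+O(\eta^2).\tag{5.2}$$

From now on, let $N$ be large, $N\le\ell<2N$ and $1\le m\le N/2$. Let $\zeta_i$ be the zeros of $\phi$, whose number is $\eqsim N$. Put $U_a=\sum_i(\zeta-\zeta_i)^{-a}$ and $R=U_2/U_1^2$. Then $\phi\phi''/(\phi')^2=1-R$, so
$$t_{\ell m}=\frac{2(1-\eta)}{1-R}\,\frac{dR}{d\eta}=\frac{2\zeta(\zeta^2-1)(U_1U_3-U_2^2)}{U_1(U_1^2-U_2)}.\tag{5.3}$$
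By symmetry of the zeros,
$$\zeta U_1=\sum_i\frac1{1-\eta\zeta_i^2},\qquad\zeta^2U_2=\sum_i\frac{1+\eta\zeta_i^2}{(1-\eta\zeta_i^2)^2}.$$
For complex $|\eta|<1$, each term of the first sum has real part at least $\frac12$. Thus, on any fixed smaller disc, $R$ is holomorphic and $O(1/N)$. By (5.3) and Cauchy's estimate, so is $t_{\ell m}$.

For fixed real $\eta\in(0,1)$, Lagrange's identity and the formula for $s_2$ give
$$U_1U_3-U_2^2\eqsim\sum_{i,l}(\zeta_i-\zeta_l)^2\eqsim N^2.$$
Hence $t_{\ell m}\eqsim1/N$ by (5.3).

*Step 3: separation.* Fix $0<r_0<r_1<r_2<1$. For two distinct index pairs, let $F=t_{\ell m}-t_{\ell'm'}$ if $\ell\ne\ell'$, and let $F=(t_{\ell m}-t_{\ell m'})/\eta$ otherwise. For large $N$, we have $|F|\le1$ on $|\eta|\le r_2$, and $|F(0)|\ge N^{-4}$ by (5.2).

By Jensen's formula, $F$ has $O(\log N)$ zeros in $|\eta|<r_1$. Divide $F$ by their Blaschke product for this disc. By Harnack's inequality, the quotient has modulus at least $N^{-C}$ on $|\eta|\le r_0$. Therefore
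$$|t_{\ell m}-t_{\ell'm'}|\ge\exp(-C\log^2N)\tag{5.4}$$
for all $\eta\in(0,r_0)$ at distance at least $N^{-6}$ from these zeros and from $0$.

There are $O(N^4)$ choices of the two index pairs, so the excluded set has measure $O(N^{-2}\log N)$. Apply the Borel–Cantelli lemma and let $r_0\to1$ along a sequence. For almost every $\eta\in(0,1)$, estimate (5.4) then holds for all distinct index pairs and all large $N$.

*Step 4: conclusion.* Fix such an $\eta$. Given a large $n$, take the least $N$ with $N\lfloor N/2\rfloor>n$, so that $N\eqsim\sqrt n$. Select $n+1$ of the numbers $t_{\ell m}$.

On the spheroid, $K$ is elliptic with positive principal symbol. By Hörmander's Weyl law [16, §29.1], the number of its eigenvalues above $1/\mu$ is $c\mu^2+O(\mu)$. Since $t_{\ell m}\eqsim1/N$, any interval of length $N^{-2}$ contains $O(N)$ selected points. Thus the $j$th nearest neighbor of a selected point is at distance at least $cjN^{-3}$ when $j\ge CN$. For smaller $j$ we use (5.4). The product of the distances from any selected point to the others is then at least
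$$\exp(-CN\log^2N)\,n!\,(cN^{-3})^n\ge(c'/\sqrt n)^n.$$
The claim follows from (2.3), Lemma 3.3 and Theorem 3.1. ∎

## 6. Concluding Remarks

The preconditioner (1.1) has the fewest terms compatible with robustness, and the gain from further terms is governed by the boundary. Three terms are exact on a disc. On polyhedra, $\kappa_n-1$ decays geometrically. On smooth bodies in $\mathbb R^3$, it lies between $(c/n)^n$ and $(C/\sqrt n)^n$, and neither order can be improved. Among smooth convex bodies of positive Gaussian curvature, the ball is the unique asymptotic optimum.

We have not proved that the constant $e/24$ is a lower bound for all smooth bodies. Positive curvature enters only in Lemma 4.4, so it would suffice to show that $T_\Gamma\ge2\pi$ in general. Our results also concern only clamped boundaries and linear preconditioners. They do not cover methods, such as conjugate gradients, whose coefficients depend on the load.

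## Appendix A. Proof of Lemma 3.4

For the general theory of extremal polynomials on discrete sets, see [21]. We need only Carlitz's relation [22]. For $a>0$, place the mass $\omega_j=(j+a)^{j-1}e^{-j}/j!$ at each of the points $\pm(j+a)^{-1/2}$, $j\ge0$. The monic orthogonal polynomial of degree $l$ for this measure has squared norm
$$\frac{2e^a\,l!}{(l+a)\,[a(a+1)\cdots(a+l-1)]^2}.$$

*(a)* Take $a=\frac12$ and $l=2n$. The orthogonal polynomial is even. Hence the minimum
$$m_n=\min_{p\text{ monic},\ \deg p=n}\ \sum_j\omega_j\,p\Big(\frac1{j+1/2}\Big)^2$$
is half of the displayed number. Stirling's formula gives $n\,m_n^{1/(2n)}\to e/2$ and $\omega_j\eqsim(j+1)^{-3/2}$. Since the weights are summable, $m_n\le C\tau_n(X_*)^2$. Conversely, the minimizer satisfies $|p(t)|\le Ct^{-3/4}\sqrt{m_n}$ on $X_*\setminus\{0\}$. The polynomial $tp(t)$ thus gives $\tau_{n+1}(X_*)\le C\sqrt{m_n}$. This proves (a).

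*(b)* Fix $g'>g$, and put $\theta=g/g'$ and $a_j=j+\frac12$. For all $j\ge j_0$, choose $\mu_j\in[g'a_j-g,\,g'a_j]$ with $1/\mu_j\in X$. Then $0\in X$, and for $j\ne l$,
$$\frac1{\mu_j}\ge\frac1{g'a_j},\qquad\Big|\frac1{\mu_j}-\frac1{\mu_l}\Big|\ge\frac1{g'}\Big(1-\frac\theta{|j-l|}\Big)\Big|\frac1{a_j}-\frac1{a_l}\Big|.$$
Let $X_*'$ be $X_*$ without its $j_0$ largest points. Multiplying by a polynomial that vanishes at those points shows that $\tau_{n+j_0}(X_*)\le2^{j_0}\tau_n(X_*')$.

Map Fekete points of $X'_*$ into $X$ by $1/a_j\mapsto1/\mu_j$ and $0\mapsto0$. For fixed $j$, a product of the factors $1-\theta/|j-l|$ over at most $n$ distinct indices $l$ is at least
$$\prod_{i=1}^n(1-\theta/i)^2\ge(1-\theta)^2/n^2.$$
By (2.3),
$$\tau_n(X)\ge\frac{(1-\theta)^2}{n^2(n+1)}\,(g')^{-n}\,\tau_n(X_*').$$
Now use (a) and let $g'\to g$. ∎
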